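# THE AFFINE DUPIN INDICATRIX AND A DENSITY THEOREM FOR CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Convex functions, ε-subdifferential, second order epi derivatives, Dupin indicatrix, volumes of caps, rectifiability.

## 1. INTRODUCTION

Since the work of Busemann and Feller [1] and Alexandrov [2], the second order behaviour of a convex function $f$ on $\mathbb R^d$ has been described by its Dupin indicatrix. Hiriart-Urruty and Seeger [3] related the indicatrix to the ε-subdifferential $\partial_\varepsilon f(x)$, and Noll [4] proved that it exists precisely when $f$ has a second epi derivative. In particular, at almost every point,

$$\lim_{\varepsilon\to0^+}\frac{\partial_\varepsilon f(x)-\nabla f(x)}{\sqrt{2\varepsilon}}=\nabla^2f(x)^{1/2}\,\mathbb B, \tag{1.1}$$

where $\mathbb B$ is the unit ball. When the Hessian is singular, this limit is flat and records neither the order of the volume of $\partial_\varepsilon f(x)$ nor its affine shape. This case is far from exceptional. It occurs almost everywhere for polyhedral functions, for all support functions, and for most convex surfaces in the sense of Baire [5].

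In this paper we determine what can take the place of (1.1). We assume only that $f$ is lower semicontinuous and convex, that its domain has interior points, and that its graph contains no line. The following statements then hold at *almost every* $x$.

(I) If the volume of $\partial_\varepsilon f(x)$ stays between two positive multiples of some power $\varepsilon^s$, then $s=d-k/2$, where $k$ is the rank of $\nabla^2f(x)$. This happens if and only if $f$ is affine near $x$ along the whole kernel of the Hessian. In that case $\partial_\varepsilon f(x)-\nabla f(x)$, divided by $\sqrt\varepsilon$ in $k$ directions and by $\varepsilon$ in the others, converges to a convex body (theorem 3.1).

(II) Suppose the second order difference quotients have a nondegenerate epi limit after arbitrary linear changes of variables depending on $\varepsilon$. Then in suitable coordinates the limit is $\frac12\langle Q(v)^{-1}u,u\rangle$, where $Q$ is affine and $v$ ranges over a convex set. If $f$ is strictly convex, the limit is a quadratic form, so its indicatrix is an ellipsoid even where the Hessian vanishes (theorem 4.4). Regular variation of the volume alone forces every nondegenerate subsequential limit to be of the form $\frac12\langle Q(v)^{-1}u,u\rangle$ (theorem 4.1).

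(III) If the level sets defining the Dupin indicatrix of $f$ are bounded and their volume is regularly varying, then the index is one of $0,\frac12,1,\dots,\frac d2$ (theorem 5.3).

The model for these results is the theory of densities of measures. Marstrand [6] showed that a positive finite $s$-density can exist on a set of positive measure only for integer $s$, and Preiss [7] showed that it implies rectifiability. Statement (I) has a consequence of the same kind: the caps of a convex body obey a power law in almost every direction exactly when its Gauss curvature measure is a sum of $C^2$-rectifiable measures (proposition 5.4). In contrast with [6, 7], two-sided bounds suffice in (I). They do not suffice in (III).

The volume of caps at points of nonzero curvature is classical, and underlies the floating body theorem of Schütt and Werner [8]. For semialgebraic convex sets, Bolte, Daniilidis and Lewis [9] obtained a generic splitting into directions of quadratic and of linear growth. Crampon [10] studied logarithmic growth exponents of convex functions in connection with Hilbert geometry. We know of no earlier result which derives the admissible exponents or shapes, for an arbitrary convex function, from information on volumes.

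We borrow three ideas: the covering properties of Macbeath regions [11, 12], Preiss's method of moving the base point of a tangent object [7], and the use of an integral transform to obtain analyticity, as in Kirchheim and Preiss [13]. Our transform is the logarithmic Laplace transform, whose Hessian was used for volume estimates by Klartag [14].

## 2. AFFINE SECOND EPI DERIVATIVES

Let $\mathcal C$ be the class of lower semicontinuous convex $f:\mathbb R^d\to\mathbb R\cup\{\infty\}$ such that $D_f=\operatorname{int}\operatorname{dom}f$ is nonempty and the graph of $f$ contains no line. The last condition means $D_{f^*}\ne\emptyset$, so $\mathcal C$ is invariant under conjugation. *Throughout, $f\in\mathcal C$, and "almost every" refers to Lebesgue measure on $D_f$.* We write $|E|$ for Lebesgue (outer) measure, and $a\asymp b$ if $a/b$ stays between two positive constants. For functions of $\varepsilon$ this refers to $0<\varepsilon\le1$, and the constants may depend on the point unless we say otherwise.

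For $x\in D_f$ and $\varepsilon>0$, the set

$$\partial_\varepsilon f(x)=\{y:f^*(y)+f(x)-\langle x,y\rangle\le\varepsilon\}$$

is a convex body. Its volume $V_f(x,\varepsilon)$ is continuous in $(x,\varepsilon)$, and by convexity

$$V_f(x,\varepsilon)\le V_f(x,t\varepsilon)\le t^dV_f(x,\varepsilon),\qquad t\ge1. \tag{2.1}$$

Its support function is the approximate directional derivative

$$f'_\varepsilon(x;h)=\inf_{r>0}\frac{f(x+rh)-f(x)+\varepsilon}{r}. \tag{2.2}$$

If $f$ is differentiable at $x$, with tangent affine function $\ell_x$, the *sections* at $x$ are the sets

$$S_\varepsilon(x)=\{f\le\ell_x+\varepsilon\}=\partial_\varepsilon f^*(\nabla f(x)).$$

They are bounded exactly when the *face* $\{f=\ell_x\}$ is bounded, or equivalently when $\nabla f(x)\in D_{f^*}$. We also need the following version of the Macbeath regions:

$$M_\varepsilon(x)=\{h:f(x+h)+f(x-h)-2f(x)\le\varepsilon\},\qquad B_\varepsilon(x)=x+\tfrac12M_\varepsilon(x).$$

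The $M_\varepsilon(x)$ are symmetric convex bodies which decrease to $M_0(x)$. The number $j(x)=\dim M_0(x)$ is the largest dimension of a disc centred at $x$ on which $f$ is affine. A superscript will indicate a function other than $f$.

**LEMMA 2.1.** (1) $V_f(x,\varepsilon)\,|M_\varepsilon(x)|\asymp\varepsilon^d$, with constants depending only on $d$.

(2) If $z\in B_\varepsilon(x)$, then $\frac14M_\varepsilon(x)\subset M_\varepsilon(z)\subset2M_\varepsilon(x)$ and $\partial f(z)\subset\partial_\varepsilon f(x)$.

(3) Fix $0<\lambda\le\frac12$. Every family of sets $z+\lambda M_\varepsilon(z)$ with $\varepsilon\le1$ has a countable disjoint subfamily $z_i+\lambda M_i$, where $M_i=M_{\varepsilon_i}(z_i)$, such that each member meets some $z_i+\lambda M_i$ for which $M_\varepsilon(z)\subset16M_i$ and $z\in z_i+17\lambda M_i$.

*Proof.* In (1) and (2) we may assume $x=0$ and $f\ge0=f(0)$. Put $M=M_\varepsilon(0)$.

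(1) The difference body of $\partial_\varepsilon f(0)$ has support function $\omega(h)=f'_\varepsilon(0;h)+f'_\varepsilon(0;-h)$. If $h\in M$, then $\omega(h)\le3\varepsilon$. If $\omega(h)<\varepsilon$, only $r>1$ matters in (2.2), so $f(\pm h)\le f'_\varepsilon(0;\pm h)$ and $h\in M$. Thus the polar of the difference body lies between $M/(3\varepsilon)$ and $M/\varepsilon$. The volume of a convex body times the volume of this polar is affinely invariant, and is bounded above and below by John's theorem.

(2) If $h\in\frac12M$, then $f(z\pm h)\le\varepsilon$, so $h/2\in M_\varepsilon(z)$. If $h\in M_\varepsilon(z)$, write $\pm h/2$ as the midpoint of $z\pm h$ and $-z$. This gives

$$f(h/2)+f(-h/2)\le\varepsilon/2+f(z)+f(-z)\le\varepsilon.$$

Finally, $y\in\partial f(z)$ implies $f^*(y)=\langle y,z\rangle-f(z)\le f(2z)\le\varepsilon$.

(3) Select maximal disjoint families successively in the ranges $2^{-m-1}<\varepsilon\le2^{-m}$. Each member then meets a selected one with $\varepsilon\le2\varepsilon_i$, say at $p$. By (2), $M_\varepsilon(z)\subset4M_\varepsilon(p)\subset8M_{\varepsilon_i}(p)\subset16M_i$, and the assertion about $z$ follows. ∎

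For $\lambda=1/34$ the sets $B_{\varepsilon_i}(z_i)$ cover all the centres $z$. If the centres lie in a compact set $E\subset D_f$, then also $\sum|M_i|\le C(f,E)$, because $M_1(z)$ is locally bounded by (2).

*Definition 2.2.* Let $f$ be differentiable at $x$. A function $q\in\mathcal C$ with $0\in D_q$ is a *tangent* of $f$ at $x$ if there are $\varepsilon_n\to0^+$ and invertible matrices $A_n$ such that

$$f_n(h)=\frac{(f-\ell_x)(x+A_nh)}{\varepsilon_n} \tag{2.3}$$

epi converges to $q$. If this holds as $\varepsilon\to0^+$ for a whole family $A_\varepsilon$, we call $q$ an *affine second epi derivative*, and $\{q\le1\}$ an *affine Dupin indicatrix* of $f$ at $x$.

The choice $A_\varepsilon=\sqrt\varepsilon I$ gives the difference quotients of [4]. Every tangent satisfies $q\ge0=q(0)$. We collect three facts.

*Fact 1.* Epi convergence $f_n\to q$ implies epi convergence $f_n^*\to q^*$. It also implies locally uniform convergence on $D_q$, divergence to $\infty$ outside $\overline{D_q}$, and convergence of subgradients where $q$ is differentiable. Level sets at heights above the infimum converge in the Kuratowski sense, and in the Hausdorff metric if the limit is bounded. See [15, Chapters 4, 7, 11, 12]. Hence, if $h_n\to h\in D_q$ and $t>0$,

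$$\frac{V_f(x+A_nh_n,t\varepsilon_n)}{V_f(x,\varepsilon_n)}=\frac{V_{f_n}(h_n,t)}{V_{f_n}(0,1)}\longrightarrow\frac{V_q(h,t)}{V_q(0,1)}. \tag{2.4}$$

Moreover, for large $n$ the set $M_1^{f_n}(h)$ contains a fixed ball and lies in $\frac32M_1^q(h)$. The second inclusion holds because these sets are convex and all their limit points lie in $M_1^q(h)$.

*Fact 2.* Every sequence $\varepsilon_n\to0^+$ has a subsequence which produces a tangent. Indeed, choose $A_n$ with $\mathbb B\subset A_n^{-1}M_{\varepsilon_n}(x)\subset\sqrt d\,\mathbb B$ and extract an epi limit $q$. Then $q\le1$ on $\mathbb B$. If the graph of $q$ contained a line, $q$ would vanish on a line through $0$ inside $D_q$, and the sets $M_1^{f_n}(0)$ would not be uniformly bounded.

By fact 1, two tangents along the same sequence differ by a linear change of variables, and the $A_n$ are always bounded. *We shall always pass to a subsequence with $A_n\to A$.* The matrix $A$ maps a ball into $M_0(x)$, and $f_n$ vanishes on $A_n^{-1}M_0(x)$. Therefore

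$$\operatorname{rank}A\le j(x),\quad\text{and }q\text{ vanishes on a }j(x)\text{-dimensional disc centred at }0. \tag{2.5}$$

*Fact 3.* Let $q\in\mathcal C$ and $h,h'\in D_q$. If $V_q(h,t)\asymp t^s$ and $V_q(h',t)\asymp t^{s'}$ for $t\ge1$, then $s=s'$. Indeed, $\partial_tq(h)\subset Ct\mathbb B$ for $t\ge1$, so $\partial_tq(h)\subset\partial_{C't}q(h')$, and vice versa.

The next lemma transfers information from a set of points of $f$ to a set of points of a single tangent.

**LEMMA 2.3.** Let $E\subset D_f$ be compact. For almost every $x\in E$ and every tangent $q$ at $x$, obtained as in (2.3), the following hold.

(1) The set $X=\{h\in D_q:x+A_nh\in E\text{ for infinitely many }n\}$ has positive measure.

(2) If $j(x)=0$, every $h\in D_q$ is a limit of points $h_n$ with $x+A_nh_n\in E$.

*Proof.* (1) For measurable $E'\subset E$, lemma 2.1(3) with $\lambda=1/34$ gives

$$\big|\{x\in E':|E'\cap B_\varepsilon(x)|\le\delta|B_\varepsilon(x)|\text{ for some }\varepsilon\le1\}\big|\le C(f,E)\,\delta. \tag{2.6}$$

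So for almost every $x\in E$, the set $E$ occupies a fixed positive proportion of every $B_\varepsilon(x)$, $\varepsilon\le1$. By fact 1, the sets $A_n^{-1}((E\cap B_{\varepsilon_n}(x))-x)$ have measures bounded below and eventually lie in the compact set $\frac34M_1^q(0)\subset D_q$. The points belonging to infinitely many of them form a set of positive measure.

(2) Fix an integer $R\ge2$ and an open $O\supset E$. Call $z+R^{-1}M_\varepsilon(z)$, $\varepsilon\le1$, a hole if it lies in $O\setminus E$. By lemma 2.1(3), the union of the enlarged holes $z+RM_\varepsilon(z)$ has measure at most $(33R^2)^d|O\setminus E|$. The points lying in this union for every $O$ thus form a null set $N_R$.

Suppose $j(x)=0$, so that $A_n\to0$, and suppose a neighbourhood of $h$ misses $A_n^{-1}(E-x)$ for infinitely many $n$. Taking $z=x+A_nh$ and $\varepsilon=\varepsilon_n$, fact 1 shows that $x\in N_R$ for some $R$. ∎

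## 3. THE DENSITY THEOREM

At a point of twice differentiability, $M_0(x)$ lies in the kernel of the Hessian. We call $x$ *regular of rank $k$* if $\nabla^2f(x)$ has rank $k$ and $j(x)=d-k$. Thus $x$ is regular when $f$ is affine on a neighbourhood of $x$ in $x+\ker\nabla^2f(x)$.

**THEOREM 3.1.** Let $f\in\mathcal C$. For almost every $x$ the following are equivalent.

(a) $V_f(x,\varepsilon)\asymp\varepsilon^s$ for some real $s$, which may depend on $x$.

(b) The point $x$ is regular.

(c) With $P$ the orthogonal projection onto the range of $\nabla^2f(x)$, the sets

$$\big(\varepsilon^{-1/2}P+\varepsilon^{-1}(I-P)\big)\big(\partial_\varepsilon f(x)-\nabla f(x)\big)$$

converge as $\varepsilon\to0^+$ to a compact convex set with nonempty interior.

In this case $s=d-\frac12\operatorname{rank}\nabla^2f(x)$, and $V_f(x,\varepsilon)/\varepsilon^s$ has a positive finite limit.

We first treat a fixed exponent, for which a weaker hypothesis is enough. We shall use an elementary remark. Let $U,W$ be complementary subspaces, and let $K$ be convex with $r\mathbb B\cap W\subset K\subset R\mathbb B$. Then

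$$|K|\asymp|K\cap U|, \tag{3.1}$$

where the second volume is taken in $U$ and the constants depend only on $r,R,U,W$. Indeed, $K$ contains $\frac12(K\cap U)+\frac12(r\mathbb B\cap W)$, and its projection to $U$ along $W$ lies in a fixed multiple of $K\cap U$.

**PROPOSITION 3.2.** Fix $s\in\mathbb R$. Almost every $x$ with

$$0<\limsup_{\varepsilon\to0^+}V_f(x,\varepsilon)/\varepsilon^s<\infty \tag{3.2}$$

is regular of rank $2(d-s)$.

*Proof.* By Alexandrov's theorem we need only consider points of twice differentiability.

(1) We begin with the points where $j(x)=0$. If the Hessian is invertible, then $x$ is regular and $s=d/2$ by (1.1). If it is singular, (1.1) gives $s>d/2$. Suppose the latter case occurs on a set of positive measure. This set has a compact subset $E$ of positive measure on which $V_f(z,\varepsilon)\le C\varepsilon^s$ for all $\varepsilon\le1$.

Choose $x\in E$ as in lemma 2.3, and a tangent $q$ along a sequence which realizes the limit superior in (3.2). By lemma 2.3(2) and (2.4),

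$$V_q(h,t)\le C't^s\qquad\text{for all }h\in D_q,\ t>0. \tag{3.3}$$

(2) We claim that $\partial q(D_q)$ is a null set. Let $K\subset D_q$ be compact and $t\le1$. Cover $K$ by sets $B_t^q(h_i)$ with $\sum|M_t^q(h_i)|\le C(q,K)$. Lemma 2.1 and (3.3) give

$$|\partial q(K)|\le\sum_iV_q(h_i,t)\le Ct^{-d}\sum_iV_q(h_i,t)^2\,|M_t^q(h_i)|\le C''t^{2s-d}.$$

Letting $t\to0^+$ proves the claim.

We may therefore choose $y\in D_{q^*}\setminus\partial q(D_q)$ and $b\in\partial q^*(y)$. Then $b$ is a boundary point of $\operatorname{dom}q$ with $q(b)<\infty$. The set $\partial_{1/2}q(b)$ contains a neighbourhood of $y$, and is stable under addition of outer normals to $\operatorname{dom}q$ at $b$. So it has infinite volume. Each of its points belongs to $\partial_1q(\tau b)$ for all $\tau<1$ close enough to $1$. By Fatou's lemma $V_q(\tau b,1)\to\infty$ as $\tau\uparrow1$. Since $\tau b\in D_q$, this contradicts (3.3).

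(3) Now let $j(x)=j>0$. By lemma 2.1(1), condition (3.2) reads

$$0<\liminf_{\varepsilon\to0^+}|M_\varepsilon(x)|/\varepsilon^{d-s}<\infty. \tag{3.4}$$

If $j=d$, this forces $s=d$, as required. Otherwise one of the finitely many coordinate subspaces $U$ is complementary to the span of $M_0(x)$. By (3.1), the sets $M_\varepsilon(x)\cap U$ satisfy (3.4) with the same exponent. These are the sets $M_\varepsilon$ of the restriction of $f$ to $x+U$, and $M_0(x)\cap U=\{0\}$.

Apply the case already proved on each translate of $U$, and use Fubini's theorem. For almost every such $x$, the Hessian is positive definite on $U$ and $d-s=(d-j)/2$. Hence $x$ is regular of rank $d-j=2(d-s)$. ∎

*Proof of theorem 3.1.* (1) We prove (a) ⇒ (b). The set where (a) holds is covered by countably many compact sets $E$ on which

$$C^{-1}\varepsilon^{s(z)}\le V_f(z,\varepsilon)\le C\varepsilon^{s(z)},\qquad \varepsilon\le1.$$

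The function $s$ is continuous on $E$, being the uniform limit of $\log V_f(\cdot,\varepsilon)/\log\varepsilon$. Take $x,q,X$ as in lemma 2.3. By (2.4), each $h\in X\cup\{0\}$ satisfies $V_q(h,t)\asymp t^{s(x+Ah)}$ for $0<t<\infty$. By fact 3 all these exponents equal $s(x)$.

Since $|X|>0$, proposition 3.2 applied to $q$ shows that $2(d-s(x))\in\{0,\dots,d\}$. Applying the proposition to $f$ for each of these $d+1$ exponents gives (b) and the value of $s$.

(2) We prove (b) ⇒ (c). Fix a splitting $(u,v)\in\mathbb R^k\times\mathbb R^{d-k}$ of the coordinates. It suffices to consider the set $T$ of regular points of rank $k$ at which $\nabla_u^2f$ is invertible. Each slice $v=\text{const}$ of $T$ is a countable union of sets on which $\nabla_uf$ has a Lipschitz inverse. Consequently,

$$|\{x\in T:\nabla_uf(x)\in N\}|=0\quad\text{for every null set }N\subset\mathbb R^k. \tag{3.5}$$

For each rational $v$ such that $f(\cdot,v)$ is proper, its conjugate is twice differentiable almost everywhere in its domain. By (3.5), we may assume that $\xi=\nabla_uf(x)$ avoids all these exceptional sets.

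Let $Rv$ be the vector in $\ker\nabla^2f(x)$ with second component $v$. Put

$$g_\varepsilon(u,v)=\varepsilon^{-1}(f-\ell_x)\big(x+Rv+\sqrt\varepsilon(u,0)\big),\qquad L=\operatorname{int}\{v:(f-\ell_x)(x+Rv)=0\}.$$

By regularity $0\in L$, and $L$ contains no line. Off $\mathbb R^k\times\overline L$, the $g_\varepsilon$ tend locally uniformly to $\infty$. If $v\in L$ and $\tau>0$ is so small that $v/(1-\tau)\in L$, then $g_\varepsilon(u,v)\le\tau g_\varepsilon(u/\tau,0)$, which stays bounded.

Suppose in addition that $x+Rv$ has rational second component. The corresponding slice of $f$ has the subgradient $\xi$ at this point, and its conjugate is twice differentiable at $\xi$. Second order epi differentiability is invariant under conjugation [4, Section 2], so $g_\varepsilon(\cdot,v)$ epi converges. The limit is finite, hence pointwise.

Thus all subsequential epi limits $q$ of $g_\varepsilon$ have $D_q=\mathbb R^k\times L$ and agree on a dense subset of it. So $g_\varepsilon$ epi converges to one function $q$. We have $q\in\mathcal C$, because $L$ contains no line and $q(\cdot,0)$ is positive definite.

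Write $A_\varepsilon(u,v)=\sqrt\varepsilon(u,0)+Rv$ and $A'_\varepsilon=\sqrt\varepsilon P+I-P$. Then $A_\varepsilon^{-1}A'_\varepsilon$ has an invertible limit, so $A'_\varepsilon$ also produces an affine second epi derivative. By fact 1, $\varepsilon^{-1}A'_\varepsilon(\partial_\varepsilon f(x)-\nabla f(x))$ converges to a convex body. This is (c).

(3) Taking volumes in (c) gives (a) and the last assertion. ∎

*Remark.* Proposition 3.2 is a zero-infinity law. For each $s$, the limit superior in (3.2) is $0$ or $\infty$ at almost every point which is not regular. The limit inferior obeys no such law (example 6.3).

## 4. THE AFFINE DUPIN INDICATRIX

We call $q\in\mathcal C$ a *model of rank $k$* if, in suitable linear coordinates $(u,v)\in\mathbb R^k\times\mathbb R^{d-k}$,

$$D_q=\mathbb R^k\times L,\qquad q(u,v)=\tfrac12\langle Q(v)^{-1}u,u\rangle\quad\text{on }D_q. \tag{4.1}$$

Here $L$ is an open convex neighbourhood of $0$ containing no line, and $Q$ is an affine map into the symmetric matrices which is positive definite on $L$. The conjugate is

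$$q^*(\xi,\eta)=\sup_{v\in L}\big\{\langle\eta,v\rangle+\tfrac12\langle Q(v)\xi,\xi\rangle\big\}.$$

Models of rank $d$ are positive definite quadratic forms, and models of rank $0$ are indicator functions.

Recall that a positive function $V$ is *regularly varying of index $s$* if $V(t\varepsilon)/V(\varepsilon)\to t^s$ as $\varepsilon\to0^+$, for every $t>0$.

**THEOREM 4.1.** Let $f\in\mathcal C$. For almost every $x$, the function $V_f(x,\cdot)$ is regularly varying if and only if all tangents at $x$ are models of one and the same rank $k$. In this case the index is $d-k/2$, and $k\le d-j(x)$.

The main step is a rigidity property.

**PROPOSITION 4.2.** Let $q\in\mathcal C$, $0\in D_q$ and $q\ge0=q(0)$. Suppose that $V_q(h,t)=c(h)t^s$ for all $t>0$ and all $h$ in a set $X\subset D_q$ of positive measure. Then $k=2(d-s)$ belongs to $\{0,\dots,d\}$, and $q$ is a model of rank $k$.

*Proof.* (1) We show that $q$ is analytic. For $h\in D_q$ let

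$$Z_t(h)=\int e^{(\langle h,y\rangle-q^*(y))/t}\,dy=e^{q(h)/t}\int_0^\infty e^{-r}V_q(h,rt)\,dr.$$

By (2.1), $e^{-q(h)/t}Z_t(h)\asymp V_q(h,t)$ for all $t>0$, and $t\log Z_t(h)\to q(h)$ as $t\to0^+$. As a finite Laplace transform, $Z_t$ is real analytic on $D_q$. On $X$ we have

$$\log Z_t(h)=q(h)/t+\phi(h)+s\log t,\qquad t>0, \tag{4.2}$$

for some function $\phi$.

Solving the equations for $t=1$ and $t=\frac12$ gives analytic functions $\tilde q,\tilde\phi$ on $D_q$ which agree with $q,\phi$ on $X$. For each $t$, equation (4.2) with $\tilde q,\tilde\phi$ is an analytic identity on a set of positive measure, so it holds throughout $D_q$. Multiplying by $t$ and letting $t\to0^+$ gives $\tilde q=q$. Thus (4.2) holds on all of $D_q$, with $q$ and $\phi$ analytic.

(2) Put $H=\nabla^2q(h)$ and $G=\nabla^2\phi(h)$. Let $\Sigma$ be the covariance matrix of the probability density proportional to the integrand of $Z_t(h)$. Differentiating (4.2) twice gives $\Sigma=tH+t^2G$. In particular $H,G\ge0$ and $H+G>0$.

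Choose affine coordinates for $y$ with $\mathbb B\subset\partial_tq(h)\subset d\,\mathbb B$. The density divided by its maximum is at least $e^{-1}$ on $\mathbb B$. By convexity it is at most $\exp(1-\|y-y_0\|/(2d))$, where $y_0$ is its maximum point. So $\Sigma$ is comparable with the identity in these coordinates. In the original coordinates this yields, for all $t>0$ and $e\ne0$,

$$\langle\Sigma e,e\rangle\asymp\big(q'_t(h;e)+q'_t(h;-e)\big)^2,\qquad \det\Sigma\asymp V_q(h,t)^2\asymp t^{2s}. \tag{4.3}$$

Diagonalizing $H$ and $G$ simultaneously, we see that $\det(tH+t^2G)$ has order $t^{2d-\operatorname{rank}H}$ at $0$ and order $t^{d+\operatorname{rank}G}$ at $\infty$. Hence, at every point of $D_q$,

$$\operatorname{rank}H=2(d-s)=k,\qquad\operatorname{rank}G=d-k,\qquad\mathbb R^d=\ker G\oplus\ker H.$$

(3) By (2.2), $q'_t(h;e)/t\to\inf\{1/r:r>0,\ h+re\in\operatorname{dom}q\}$ as $t\to\infty$. Since $\Sigma/t^2\to G$, formula (4.3) shows that $\ker G$ consists of the directions of the lines contained in $D_q$. Choose coordinates with $\ker G=\mathbb R^k\times\{0\}$ and $\ker\nabla^2q(0)=\{0\}\times\mathbb R^{d-k}$. Then $D_q=\mathbb R^k\times L$, where $L$ contains no line, and $\nabla_u^2q$ is positive definite.

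We also need that $\phi$ does not depend on $u$. Let $e\in\ker G$. We have just seen that $\langle y,e\rangle=o(t)$ uniformly for $y\in\partial_tq(h)$ as $t\to\infty$. Hence $\partial_tq(h)\subset\partial_{t+o(t)}q(h+e)$, and (2.1) gives $V_q(h,t)\le(1+o(1))V_q(h+e,t)$. By (4.2) and uniqueness of Laplace transforms, $V_q(h,t)=e^{\phi(h)}t^s/\Gamma(s+1)$ on $D_q$. So $\phi(h)\le\phi(h+e)$, and equality follows by symmetry.

(4) The map $\nabla q$ has constant rank $k$, so its level sets are manifolds tangent to $\ker H$. They are also convex, hence flat. By analyticity, $\nabla q$ is constant on the whole of $(h+\ker H)\cap D_q$, which is the graph of an affine map over $L$. In particular $q$ and $\nabla q$ vanish on $\{0\}\times L$.

It follows that the open set $\Omega=\nabla_uq(\mathbb R^k,v)$ is independent of $v\in L$, and that the partial conjugate

$$w(\xi,v)=\sup_u\{\langle\xi,u\rangle-q(u,v)\}$$

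is affine in $v$ for each $\xi\in\Omega$. The set $\Omega$ is the interior of the domain of $w(\cdot,v)$, so $q^*(\xi,\eta)=\infty$ for $\xi\notin\overline\Omega$. For $\xi\in\Omega$,

$$q^*(\xi,\eta)-\langle\eta,v\rangle=w(\xi,v)+\sigma_{L-v}\big(\eta+\nabla_vw(\xi,v)\big),$$

where $\sigma$ denotes the support function. Integrating first in $\eta$, we obtain

$$Z_t(u,v)=t^{d-k}\,C(v)\int_\Omega e^{(\langle u,\xi\rangle-w(\xi,v))/t}\,d\xi,\qquad C(v)=\int e^{-\sigma_{L-v}(\eta)}\,d\eta.$$

Apply Laplace's method as $t\to0^+$ and compare with (4.2). The result is

$$e^{\phi(v)}=(2\pi)^{k/2}\,C(v)\,\big(\det\nabla_u^2q(u,v)\big)^{1/2}. \tag{4.4}$$

So $q(\cdot,v)$ is a smooth convex function on all of $\mathbb R^k$ with constant positive Hessian determinant. By the theorem of Jörgens, Calabi and Pogorelov [16], every such function is a quadratic polynomial. It vanishes with its gradient at $u=0$, so it has the form (4.1). Finally $Q$ is affine, because $w(\xi,v)=\frac12\langle Q(v)\xi,\xi\rangle$ is affine in $v$. ∎

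*Proof of theorem 4.1.* By Egorov's theorem, almost all of the set where $V_f(x,\cdot)$ is regularly varying is covered by countably many compact sets $E$ on which the defining convergence is uniform for each rational $t$. The index $s$ is then continuous on $E$. Take $x,q,X$ as in lemma 2.3. By (2.4) and continuity in $t$,

$$V_q(h,t)=t^{s(x+Ah)}V_q(h,1),\qquad h\in X\cup\{0\},\ t>0.$$

The exponents equal $s(x)$ by fact 3, so proposition 4.2 applies. The bound on $k$ follows from (2.5).

Conversely, a model satisfies $q^*(\sqrt t\,\xi,t\eta)=tq^*(\xi,\eta)$, whence $V_q(0,t)=t^{d-k/2}V_q(0,1)$. If all tangents are models of rank $k$, regular variation follows from fact 2 and (2.4). ∎

To identify the set $L$ we need tangents with bounded sections. They are supplied by a variant of the cap covering argument of [11, 12].

**LEMMA 4.3.** Let $E\subset D_f$ be a compact set of points of differentiability with $S_1(x)\subset R\mathbb B$ for all $x\in E$. Then almost every $x\in E$ has a tangent $q$ with $0\in D_{q^*}$ such that, for a set $X$ of points $h\in D_q$ of positive measure, $\nabla q(h)\in D_{q^*}$ and $x+A_nh\in E$ for infinitely many $n$.

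*Proof.* (1) Let $E_{\varepsilon,m}=\{x\in E:S_\varepsilon(x)\subset x+mM_\varepsilon(x)\}$. We claim that $|E\setminus E_{\varepsilon,m}|\le C/m$, uniformly in $\varepsilon\le1$.

For $x\in E$, let $c$ be the centroid of $S=S_\varepsilon(x)$. Since $c-S\subset d(S-c)$, and $0\le f-\ell_x\le\varepsilon$ on $S$,

$$S\subset c+2dM_\varepsilon(c),\qquad c+M_\varepsilon(c)\subset S_{3\varepsilon}(x)\subset5R\mathbb B. \tag{4.5}$$

Choose points $x_i\in E$, with centroids $c_i$, such that the $B_\varepsilon(c_i)$ form a maximal disjoint family. Then $\sum|M_\varepsilon(c_i)|\le|10R\mathbb B|$.

Fix $i$ and consider the $x$ for which $B_\varepsilon(c)$ meets $B_\varepsilon(c_i)$. Normalize so that $\varepsilon=1$, $c_i=0$, $\ell_{x_i}=0$ and $\mathbb B\subset M_1(0)\subset\sqrt d\,\mathbb B$. By lemma 2.1(2), each of $M_1(c)$ and $M_1(0)$ lies in $8$ times the other. So by (4.5), both $f$ and $f-\ell_x$ take values in $[0,3]$ on a common ball of radius $1/16$ inside $M_1(0)$. This bounds the coefficients of $\ell_x$. Hence there is $a=a(d)\ge1$ with

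$$S_1(x)\subset a\mathbb B,\qquad x\in T=\{z\in a\mathbb B:f(z)\le a\}.$$

If $x+\delta\mathbb B\subset T$, then $\frac{\delta}{2a}\mathbb B\subset M_1(x)$, and so $S_1(x)\subset x+(4a^2/\delta)M_1(x)$. The remaining $x$ lie within $\delta$ of the boundary of the convex set $T$, and have measure at most $C(d)\delta$. Take $\delta=4a^2/m$, undo the normalization and sum over $i$. This proves the claim.

(2) Apply (2.6) with $E'=E_{\varepsilon,m}$ and $\delta=1/m$. Outside a set of measure $C/m$, every $x\in E$ satisfies

$$x\in E_{\varepsilon,m},\qquad |E_{\varepsilon,m}\cap B_\varepsilon(x)|>|B_\varepsilon(x)|/m.$$

By Fatou's lemma, almost every $x$ has these properties for some $m$ along some sequence $\varepsilon_n\to0^+$. Extract a tangent $q$. As in lemma 2.3(1), the points $h$ of differentiability of $q$ with $x+A_nh\in E_{\varepsilon_n,m}$ infinitely often form a set $X$ of positive measure. For $h\in X\cup\{0\}$, the sections $S_1^{f_n}(h)$ lie in $h+\frac32mM_1^q(h)$ along a subsequence. Their limits are therefore bounded, which is the assertion. ∎

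**THEOREM 4.4.** Let $f\in\mathcal C$. At almost every $x$ where $f$ has an affine second epi derivative $q$, the function $q$ is a model. If moreover the face $\{f=\ell_x\}$ is bounded, then the rank of $q$ is $d-j(x)$, and an injective affine map carries $\overline L$ onto the face and $0$ to $x$.

In particular, if $f$ is strictly convex, then at almost every point where the affine Dupin indicatrix exists, it is an ellipsoid centred at $0$.

*Proof.* (1) By (2.4), $V_f(x,t\varepsilon)/V_f(x,\varepsilon)$ converges for every $t$. The limit is multiplicative and monotone in $t$, hence a power. So $q$ is a model by theorem 4.1.

Now let the face be bounded. All tangents at $x$ are linearly equivalent by fact 2, so lemma 4.3 shows, for almost every such $x$, that $L$ is bounded. If $k=d$, then $A=0$ by (2.5), and we may pass to (3). Assume $k<d$.

(2) Let $b$ and $\Sigma$ be the mean and covariance of the density proportional to $\exp((\langle z,y\rangle-f^*(y))/\varepsilon)$. At points $z$ of differentiability put

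$$\beta_f(z,\varepsilon)=\big\langle\Sigma^{-1}(b-\nabla f(z)),\,b-\nabla f(z)\big\rangle.$$

This quantity is affinely invariant, so $\beta_f(x+A_nh,\varepsilon_n)=\beta_{f_n}(h,1)$ whenever it is defined. The right side tends to $\beta_q(h,1)$, by fact 1 and the exponential bound used for (4.3). In particular, $\beta_f(x,\varepsilon)$ has a limit $\beta_0(x)$ at the points under consideration.

By Egorov's theorem we may work on a compact set $E$ where this convergence is uniform and $\beta_0$ is continuous. With $X$ as in lemma 2.3,

$$\beta_q(h,1)=\beta_0(x+Ah),\qquad h\in X.$$

The derivative of $\beta_q(\cdot,1)$ in any direction of $\ker A$ therefore vanishes almost everywhere on $X$. By analyticity it vanishes on $D_q$.

On the other hand, (4.2) gives $\beta_q(\cdot,1)=\langle(H+G)^{-1}\nabla\phi,\nabla\phi\rangle$. The function $\phi$ is strictly convex on $L$. By (4.4) it tends to $\infty$ at the boundary, since $\det Q$ is bounded and $C(v)\to\infty$ there. So the zero set of $\beta_q(\cdot,1)$ is $\mathbb R^k\times\{v_0\}$ for a single $v_0\in L$. This forces $\ker A\subset\mathbb R^k\times\{0\}$. By (2.5),

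$$d-k\le\operatorname{rank}A\le j(x)\le d-k.$$

(3) In either case $k=d-j(x)$ and $\ker A=\mathbb R^k\times\{0\}$. The sections $S_{\varepsilon_n}(x)=x+A_n\{f_n\le1\}$ converge both to the face and to $x+A\{q\le1\}=x+A(\{0\}\times\overline L)$. This identifies the face. If $f$ is strictly convex, the face is a point, so $k=d$. ∎

*Remark.* Theorem 4.4 also identifies the limit in theorem 3.1(c). At almost every regular point it is the set $\{q^*\le1\}$ of a model.

## 5. CONSEQUENCES

We first give a way of recognizing regular points.

**LEMMA 5.1.** Let $Y\subset\mathbb R^d$ be a $k$-dimensional $C^2$ submanifold, and $\theta$ a $C^1$ tangent vector field on $Y$. Almost every $x$ such that $y=\nabla f(x)$ lies in $Y$ and $x-\theta(y)$ is normal to $Y$ at $y$ is regular of rank $k$.

*Proof.* The map $(y,\nu)\mapsto\theta(y)+\nu$ from the normal bundle of $Y$ to $\mathbb R^d$ is $C^1$ between manifolds of equal dimension, so its critical values form a null set. It therefore suffices to treat countably many local inverses. The first component $\gamma$ of such an inverse is a submersion into $Y$, whose fibres are open pieces of affine spaces of dimension $d-k$.

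Let $T=\{\nabla f=\gamma\}$. At almost every $x\in T$, the Hessian equals $D\gamma(x)$ and has rank $k$. By Fubini's theorem, almost every $x\in T$ is also a density point of $T$ within its fibre. The part of $T$ in this fibre lies in the convex set $\{f=\ell_x\}$. Hence $j(x)\ge d-k$. ∎

Call a measure *$C^2$-rectifiable of mixed dimension* if it is a sum $\mu_0+\dots+\mu_d$, where $\mu_k$ is absolutely continuous with respect to $\mathcal H^k$ and is carried by countably many $k$-dimensional $C^2$ submanifolds.

**PROPOSITION 5.2.** Let $f\in\mathcal C$, and let $\mu$ be the image under $\nabla f$ of a finite measure equivalent to Lebesgue measure on $D_f$. Condition (a) of theorem 3.1 holds almost everywhere if and only if $\mu$ is $C^2$-rectifiable of mixed dimension.

*Proof.* For large integers $R$, let $g_R$ be the conjugate of the restriction of $f$ to $R\mathbb B$. It is finite and convex, and $\partial g_R(y)\supset\partial f^*(y)\cap R\mathbb B$.

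Suppose (a) holds almost everywhere, and let $\mu_k$ be the part of $\mu$ coming from the regular points of rank $k$. By theorem 3.1 these parts add up to $\mu$, and by (3.5) we have $\mu_k\ll\mathcal H^k$. Moreover, $\mu_k$ is carried by the sets $\{\dim\partial g_R\ge d-k\}$. By Alberti's theorem [17], such a set is covered, up to an $\mathcal H^k$-null set, by countably many $k$-dimensional $C^2$ submanifolds.

Conversely, the restriction of $g_R$ to a $k$-dimensional $C^2$ submanifold $Y$ is locally semiconvex in charts. Its tangential gradient is thus differentiable $\mathcal H^k$-almost everywhere. Outside an $\mathcal H^k$-null set, it agrees at each point with one of countably many $C^1$ fields [18, 3.1.16]. If $\|x\|<R$ and $\nabla f(x)=y$ is such a point, then $x\in\partial g_R(y)$, so the tangential component of $x$ is this gradient. By lemma 5.1 almost every $x$ is regular, and theorem 3.1 gives (a). ∎

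We now turn to the sections, which are the level sets used in [3, 4] to define the Dupin indicatrix of $f$ itself.

**THEOREM 5.3.** Let $f\in\mathcal C$. At almost every $x$ where the sections are bounded and $|S_\varepsilon(x)|$ is regularly varying, the index belongs to $\{0,\frac12,1,\dots,\frac d2\}$.

*Proof.* By Egorov's theorem we may work on a compact set $E$ as in lemma 4.3, on which the regular variation is uniform for each rational $t$. Take $x,q,X$ from that lemma, and let $s$ be the index at $x$. The sections of $f_n$ converge to those of $q$. As in theorem 4.1, now using fact 3 for $q^*$, we obtain

$$V_{q^*}(y,t)=c(y)t^s,\qquad y\in\nabla q(X),\ t>0.$$

Choose a connected analytic submanifold $Y\subset D_{q^*}$, of least possible dimension $k$, such that $X'=\{h\in X:\nabla q(h)\in Y\}$ has positive measure. An analytic function on $D_{q^*}$ which vanishes on $\nabla q(X)$ must vanish on $Y$. Otherwise its zeros in $Y$ would be covered by countably many analytic submanifolds of smaller dimension.

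Hence step (1) of the proof of proposition 4.2, applied to $q^*$, extends the identity (4.2) to $Y$ and shows that $q^*|_Y$ is analytic. Each $h\in X'$ is a subgradient of $q^*$ at $\nabla q(h)$, so its tangential component is the gradient of $q^*|_Y$. By lemma 5.1, some $h\in X'$ is a regular point of $q$ of rank $k$. The sections at $h$ are bounded, so (3.1) gives $|S_t^q(h)|\asymp t^{k/2}$ for $t\le1$. Thus $s=k/2$. ∎

*Remark.* We do not know whether $|S_\varepsilon(x)|\sim c\,\varepsilon^s$ implies that $x$ is regular, for almost every such $x$.

Finally, let $K\subset\mathbb R^d$ be a convex body and $f$ its support function. For a unit vector $u$, the set $\partial_\varepsilon f(u)$ is the cap of $K$ with outer normal $u$ and height $\varepsilon$. The Gauss curvature measure of $K$ is the image of spherical measure under $\nabla f$.

**PROPOSITION 5.4.** Let $V(u,\varepsilon)$ be the volume of this cap.

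(1) For almost every $u$, if $V(u,\varepsilon)\asymp\varepsilon^s$ for some $s$, then $V(u,\varepsilon)\sim c\,\varepsilon^{d-k/2}$, where $k$ is the number of nonzero principal radii of curvature at $u$.

(2) Such a power law holds for almost every $u$ if and only if the Gauss curvature measure of $K$ is $C^2$-rectifiable of mixed dimension.

(3) Let $X_1,X_2,\dots$ be independent and uniformly distributed in $K$. For almost every $u$, if affine normalizations of $\max_{i\le n}\langle X_i,u\rangle$ converge to a nondegenerate law, then that law is of the type $\exp(-|z|^s)$, $z\le0$, with $2s\in\{d+1,\dots,2d\}$.

*Proof.* All the conditions involved are constant along rays, and $j(u)\ge1$. So (1) and (2) follow from theorem 3.1 and proposition 5.2. For bounded variables, a limit law as in (3) requires the tail $V(u,\cdot)$ to be either rapidly varying, or regularly varying of some index $s$, in which case the law has the stated type [19, Chapter 1]. Rapid variation is excluded by (2.1), and theorem 4.1 gives the possible indices. ∎

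## 6. EXAMPLES

*Example 6.1.* Exceptional points do occur. For $f(x)=\|x\|^p$, $p>1$, we have $V_f(0,\varepsilon)=c\,\varepsilon^{d(1-1/p)}$, and the affine second epi derivative at $0$ is $\|h\|^p$. Thus every exponent in $(0,d)$ appears at a single point.

*Example 6.2.* Let $f$ be any model (4.1). Subtracting the tangent affine function at $(u_0,v_0)$ gives $f(u-Q(v)\xi,v)$, where $\xi=Q(v_0)^{-1}u_0$. So every point of $D_f$ is regular, and all sections are affine images of $\{f\le1\}$. Hence the indicatrix of every model occurs, up to translation, on an open set. For $f(u,v)=u^2/(2(1+v))$ on $|v|\le\frac12$, it is a truncated parabolic region, which has no centre of symmetry.

*Example 6.3.* Two-sided bounds cannot replace regular variation in theorem 5.3. Let $\mu$ be the natural probability measure on a central Cantor set $F$ of dimension $\alpha\in(0,1)$. Put $g(y)=\int(y-z)_+\,d\mu(z)$ and $f=g^*$, so that $D_f=(0,1)$. For $y\in F$ and $r\le1$,

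$$g(y+r)+g(y-r)-2g(y)=\int(r-|z-y|)_+\,d\mu(z)\asymp r^{1+\alpha}.$$

Wherever $f$ is differentiable, $f'(x)\in F$. Lemma 2.1(1) gives

$$|S_\varepsilon(x)|=V_g(f'(x),\varepsilon)\asymp\varepsilon^{\alpha/(1+\alpha)},$$

and this exponent takes every value in $(0,\frac12)$.

For the same $f$, put $s=1/(1+\alpha)$. Since $x+M_\varepsilon(x)\subset S_\varepsilon(x)$, lemmas 2.1(1) and 4.3 show that $V_f(x,\varepsilon)/\varepsilon^s$ has a positive finite limit inferior almost everywhere. By theorem 3.1, its limit superior is infinite almost everywhere.

*Example 6.4.* The affine indicatrix may exist everywhere although almost no point is regular. Carleson [20] constructed singular increasing homeomorphisms $F$ of $\mathbb R$ such that

$$\frac{F(x+r)-F(x)}{F(x)-F(x-r)}\to1\qquad(r\to0^+)$$

locally uniformly in $x$. It follows that $(F(x+rh)-F(x))/(F(x+r)-F(x))\to h$, first for rational $h$ and then locally uniformly by monotonicity. If $f'=F$, then $f$ has the affine second epi derivative $h^2/2$ at every point, and $V_f(x,\cdot)$ is regularly varying of index $\frac12$. Yet $f$ is strictly convex and $f''=0$ almost everywhere. Thus the results of Section 4 apply to this function, while the limit (1.1) is almost everywhere a single point.

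## REFERENCES

1. BUSEMANN H. & FELLER W., Krümmungseigenschaften konvexer Flächen, *Acta Math.* **66**, 1–47 (1936).
2. ALEXANDROV A. D., Almost everywhere existence of the second differential of a convex function and some properties of convex surfaces connected with it, *Leningrad State Univ. Annals, Math. Ser.* **6**, 3–35 (1939).
3. HIRIART-URRUTY J.-B. & SEEGER A., The second-order subdifferential and the Dupin indicatrices of a non-differentiable convex function, *Proc. London Math. Soc.* **58**, 351–365 (1989).
4. NOLL D., Second order epi derivatives and the Dupin indicatrix for nonsmooth functions, *Nonlinear Analysis* **24**, 563–573 (1995).
5. ZAMFIRESCU T., The curvature of most convex surfaces vanishes almost everywhere, *Math. Z.* **174**, 135–139 (1980).
6. MARSTRAND J. M., The (φ, s) regular subsets of n-space, *Trans. Am. Math. Soc.* **113**, 369–392 (1964).
7. PREISS D., Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities, *Ann. Math.* **125**, 537–643 (1987).
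8. SCHÜTT C. & WERNER E., The convex floating body, *Math. Scand.* **66**, 275–290 (1990).
9. BOLTE J., DANIILIDIS A. & LEWIS A. S., Generic optimality conditions for semialgebraic convex programs, *Math. Oper. Res.* **36**, 55–70 (2011).
10. CRAMPON M., Lyapunov exponents in Hilbert geometry, *Ergodic Theory Dynam. Systems* **34**, 501–533 (2014).
11. EWALD G., LARMAN D. G. & ROGERS C. A., The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space, *Mathematika* **17**, 1–20 (1970).
12. BÁRÁNY I. & LARMAN D. G., Convex bodies, economic cap coverings, random polytopes, *Mathematika* **35**, 274–291 (1988).
13. KIRCHHEIM B. & PREISS D., Uniformly distributed measures in Euclidean spaces, *Math. Scand.* **90**, 152–160 (2002).
14. KLARTAG B., On convex perturbations with a bounded isotropic constant, *Geom. Funct. Anal.* **16**, 1274–1290 (2006).
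15. ROCKAFELLAR R. T. & WETS R. J.-B., *Variational Analysis*. Springer, Berlin (1998).
16. POGORELOV A. V., On the improper convex affine hyperspheres, *Geom. Dedicata* **1**, 33–46 (1972).
17. ALBERTI G., On the structure of singular sets of convex functions, *Calc. Var.* **2**, 17–27 (1994).
18. FEDERER H., *Geometric Measure Theory*. Springer, Berlin (1969).
19. RESNICK S. I., *Extreme Values, Regular Variation, and Point Processes*. Springer, New York (1987).
20. CARLESON L., On mappings, conformal at the boundary, *J. Analyse Math.* **19**, 1–13 (1967).
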